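\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\hS}{\widehat S}
\newcommand{\tO}{\widetilde O}
\newcommand{\PNP}{\mathrm P=\mathrm{NP}}

\begin{document}
\title[Convexity and hardness between unitary orbits]{Convexity and hardness in the optimization of maximal quantum $f$-divergences between unitary orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nguyen, Nguyen and Le showed that, for operator convex $f$, the functional
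\[
\hS_f(\rho\|\sigma)=\Tr\big[\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})\big]
\]
is optimized between the unitary orbits of two states by sorting their eigenvalues. We prove a lower bound that limits any extension of this result.

Fix a real analytic $f$ on $(0,+\infty)$ that is steep at both ends, as $x\log x$ is. If $f$ is convex, the sorting formulas remain valid. If it is not, then unless $\PNP$ no algorithm approximates the minimum in time polynomial in the input length and the inverse accuracy, even for faithful states with eigenvalues written in unary. For instance, the Belavkin--Staszewski relative entropy minus $\kappa$ times the maximal Le Cam divergence is minimized by sorting for $\kappa\le 27/32$, and is hard to minimize for every larger $\kappa$. For the classical and Petz $f$-divergences, the same problem is an assignment problem for every $f$.

The proof perturbs many copies of a noncommuting qubit minimizer. This produces a quadratic trace problem on four unitary orbits, in which we encode the completion of Latin squares.
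\end{abstract}
\maketitle

\section{Introduction}

A quantum divergence depends on the spectra of two states and on the relative position of their eigenvectors. One way to separate these two influences is to fix the spectra and ask how small and how large the divergence can be.

For positive vectors $r,s$ and a function $f:(0,+\infty)\to\mathbb R$, the classical $f$-divergence is
\[
S_f(r\|s)=\sum_i s_if(r_i/s_i).
\]
We study its extension to positive definite matrices given by Petz and Ruskai \cite{PR},
\begin{equation}\label{def}
\hS_f(\rho\|\sigma)=\Tr\big[\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})\big].
\end{equation}
For operator convex $f$ this is the \emph{maximal quantum $f$-divergence} \cite{Ma,HM}. We use \eqref{def} as the definition for every $f$. It is linear in $f$, so nonconvex generators arise as soon as two maximal divergences are compared. The problems under consideration are
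\begin{equation}\label{problem}
\min_{U\in\mathbb U_n}\hS_f(\rho\|U^*\sigma U)
\qquad\text{and}\qquad
\max_{U\in\mathbb U_n}\hS_f(\rho\|U^*\sigma U).
\end{equation}
Replacing $f$ by $-f$ interchanges them.

Zhang and Fei \cite{ZF} solved the analogous problems for fidelity and relative entropy. Later work treated R\'enyi divergences, traces of operator means and hockey-stick $f$-divergences; see the references in \cite{NNL}. Nguyen, Nguyen and Le \cite{NNL} solved \eqref{problem} for all operator convex $f$: the minimum pairs the eigenvalues in the same order, and the maximum pairs them in opposite orders. The revised version of their paper also describes all optimizers for faithful states and nonaffine $f$. Their method has two steps. First, an optimizer is a commuting pair. Second, the best commuting pair is found by rearrangement.

The second step has a substitute for every $f$, because the best commuting pair solves an assignment problem. One might therefore hope for an efficient solution of \eqref{problem} well beyond convexity. Our aim is to rule this out for a large class of generators. Call $f$ \emph{steep} if $f'(x)\to-\infty$ as $x\to0$ and $f(x)-xf'(x)\to-\infty$ as $x\to\infty$. For each fixed steep real analytic $f$ we prove the following alternative.
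\begin{itemize}
\item If $f$ is convex, the formulas of \cite{NNL} hold.
\item If $f$ is not convex, the minimum in \eqref{problem} cannot be computed to inverse polynomial accuracy in polynomial time, unless $\PNP$.
\end{itemize}
The first assertion has a short proof, and the second is the main result. It also has a consequence within the operator convex class. The range of one maximal divergence on an orbit of faithful states is an explicit interval \cite{NNL}, but the joint range of two can be hard to approximate.

Quadratic optimization over Grassmann, Stiefel and flag manifolds is known to be NP-hard \cite{LLY,LLT}, and so is orthogonal trace minimization with a rank-one linear term \cite{RO}. In those results the instance enters through the coefficients of the objective. Here the objective is one fixed unitarily invariant functional, and the instance consists of two spectra only.

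The mechanism is the failure of commutation. A line that supports the graph of $f$ at two points yields a qubit problem with a noncommuting minimizer. We take $N$ copies of it and split each of the four eigenvalues into a cluster. To second order, the objective becomes a quadratic form in four Hermitian matrices with prescribed spectra. We show that this form can simulate the row and column constraints of a Latin square.

Section \ref{sec:prelim} contains notation and auxiliary facts. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} compares them with the situation for other divergences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\mathbb H_n$, $\mathbb P_n^+$ and $\mathbb U_n$ for the Hermitian, positive definite and unitary $n\times n$ matrices. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm of a vector. The decreasing and increasing rearrangements of $x$ are $x^\downarrow$ and $x^\uparrow$. Spectra are counted with multiplicity. For $r,s\in(0,+\infty)^n$, not necessarily normalized, put
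\[
\mu_f(r,s)=\min_{U\in\mathbb U_n}\hS_f\big(\diag(r)\,\|\,U^*\diag(s)U\big).
\]
This is homogeneous of degree one in $(r,s)$. Adding $\alpha+\beta x$ to $f$ adds the constant $\alpha\sum s_i+\beta\sum r_i$.

If $f$ is real analytic and the spectra of $A,B$ lie in a fixed compact interval $I\subset(0,+\infty)$, then
\begin{equation}\label{cauchy}
\hS_f(A\|B)=\frac1{2\pi i}\oint f(w)\Tr\big[B(wB-A)^{-1}B\big]\,dw
\end{equation}
along a fixed contour, on which $\|(wB-A)^{-1}\|$ is bounded independently of $n$. Hence, for two such pairs,
\begin{equation}\label{lip}
\big|\hS_f(A\|B)-\hS_f(A'\|B')\big|\le Cn\big(\|A-A'\|+\|B-B'\|\big),
\end{equation}
with $C=C(f,I)$. Likewise $\|f(A)-f(A')\|\le C\|A-A'\|$.

We use Ky Fan's maximum principle, Weyl's inequalities, the Hoffman--Wielandt inequality and the CS decomposition, all of which are in \cite{Bh}.

\subsection{Steep functions and supporting lines}
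Examples of steep functions are $x\log x$, $-\log x$, $-\sqrt x$ and $x^2+x^{-1}$. Steepness is preserved by adding a function $h$ for which $h'$ and $h-xh'$ are bounded, in particular an affine function.

\begin{lemma}\label{support}
Let $f$ be steep and real analytic, and let $x_0>0$. There is an affine $\ell\le f$ such that $f-\ell$ has finitely many zeros, including one in $(0,x_0]$ and one in $[x_0,+\infty)$, and $(f-\ell)(x)/(1+x)$ is bounded away from zero near $0$ and $+\infty$. If $f$ is not convex, then $x_0$ and $\ell$ can be chosen so that there are at least two zeros.
\end{lemma}

\begin{proof}
A steep function is strictly decreasing near $0$, and its quotient by $x$ is strictly increasing near $+\infty$. Thus $f\ge-C(1+x)$, and the convex envelope $f_*$ is finite. Let $\ell$ support $f_*$ at $x_0$. The same monotonicity, applied to the nonnegative steep function $f-\ell$, gives the lower bounds at both ends. The zero set is therefore compact, and it is finite by analyticity.

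If there were no zero in $(0,x_0]$, then $f-\ell\ge c(x_0+c-x)$ everywhere for a small $c>0$. This contradicts $\ell(x_0)=f_*(x_0)$. For $[x_0,+\infty)$ use $c(x-x_0+c)$. For the last assertion choose $x_0$ with $f_*(x_0)<f(x_0)$.
\end{proof}

\subsection{A stable trace inequality}
We need a standard stability property of the rearrangement inequality for traces.

\begin{lemma}\label{stable}
Let $D=\sum_{a=1}^pd_aP_a\in\mathbb H_N$ be a spectral decomposition with $d_{a+1}-d_a\ge\delta>0$. Let $Q_1,\dots,Q_p$ be spectral projections of $X\in\mathbb H_N$, with sum $I$ and $\operatorname{rank}Q_a=\operatorname{rank}P_a$. Suppose that the eigenvalues of $X$ on $\ran Q_a$ exceed those on $\ran Q_{a+1}$ by at least $\gamma>0$. Then
\[
e:=\Tr DX-\sum_ad_a\Tr Q_aX\ge0,
\]
and there is a unitary $W$ with $WQ_aW^*=P_a$ for all $a$ and
\[
\|X-WXW^*\|\le12N\|X\|\sqrt{e/(\gamma\delta)}.
\]
\end{lemma}

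\begin{proof}
Write $P_{\le a}$ and $Q_{\le a}$ for the partial sums. Summation by parts gives
\[
e=\sum_{a<p}(d_{a+1}-d_a)\Tr X(Q_{\le a}-P_{\le a}).
\]
Let $P=P_{\le a}$ and $Q=Q_{\le a}$, and let $\xi$ be the midpoint of the corresponding gap in the spectrum of $X$. Then
\[
\Tr X(Q-P)=\Tr|X-\xi|\big(QP^\perp Q+Q^\perp PQ^\perp\big)\ge\tfrac\gamma2\|P-Q\|_2^2 .
\]
So $e\ge0$ and $\|P_a-Q_a\|\le\eta:=3\sqrt{e/(\gamma\delta)}$. The matrix $G=\sum P_aQ_a$ maps $\ran Q_a$ into $\ran P_a$, and $\|G-I\|\le N\eta$. Its unitary polar factor $W$, chosen block by block, satisfies $\|W-I\|\le2N\eta$.
\end{proof}

\subsection{Complexity}
\begin{definition}
For a fixed $f$, the problem $\textsc{Min}(f)$ is the following. The input consists of two probability vectors $r,s$ of equal length with positive rational entries, and a positive integer $q$. All integers, including numerators and denominators, are written in unary. The output is a rational number within $1/q$ of $\mu_f(r,s)$.
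\end{definition}

A \emph{partial Latin square} of order $m$ is an $m\times m$ array in which some cells contain a symbol from $\{1,\dots,m\}$, with no repetition in any row or column. Colbourn \cite{Co} proved that it is NP-complete to decide whether the empty cells can be filled so that this property persists.

We also use a theorem of Karp and Lipton \cite{KL}: if $\mathrm{NP}\subseteq\mathrm P/\log$, then $\PNP$. Here $\mathrm P/\log$ is polynomial time with a logarithmic number of advice bits, which depend only on the input length. This theorem lets us avoid any computability assumption on $f$.

\section{Main results}\label{sec:main}

We begin with the easy side of the alternative.

\begin{theorem}\label{convex}
Let $f:(0,+\infty)\to\mathbb R$ be convex, and let $\rho,\sigma\in\mathbb P_n^+$ have spectra $r,s$. Then
\[
S_f(r^\downarrow\|s^\downarrow)\le\hS_f(\rho\|\sigma)\le S_f(r^\downarrow\|s^\uparrow).
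\]
Thus these two bounds are the minimum and the maximum in \eqref{problem}.
\end{theorem}

\begin{theorem}\label{hard}
Let $f$ be real analytic on $(0,+\infty)$, and assume one of the following.
\begin{enumerate}
\item[(a)] The function $f$ is steep and not convex.
\item[(b)] Some affine $\ell\le f$ agrees with $f$ at exactly two points $\tau_1<1<\tau_2$.
\end{enumerate}
If $\textsc{Min}(f)$ has a polynomial-time algorithm, then $\PNP$. In case \textup{(b)} this holds even for inputs of length $n$ whose entries lie in $[1/(Cn),C/n]$, where $C$ depends only on $f$.
\end{theorem}

For rational functions $f$ with rational coefficients, the proof is an ordinary many-one reduction and gives strong NP-hardness. An example under (b) is the polynomial $(2x-1)^2(x-2)^2$.

The proof passes through a quadratic problem. For real coefficients $c=(c_{ij})_{1\le i<j\le4}$ and vectors $x^1,\dots,x^4\in\mathbb R^N$, put
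\[
Q_c(x)=\min\Big\{\sum_{i<j}c_{ij}\Tr X_iX_j:\ X_i\in\mathbb H_N\text{ has spectrum }x^i\Big\}.
\]
Call $c$ \emph{admissible} if there are nonzero reals $u_i$ with $c_{ij}/(u_iu_j)>0$ for all $i<j$, and one of the numbers
\[
|c_{12}c_{34}|,\qquad|c_{13}c_{24}|,\qquad|c_{14}c_{23}|
\]
is strictly smaller than the other two.

\begin{theorem}\label{four}
Fix an admissible $c$. Unless $\PNP$, no polynomial-time algorithm computes $Q_c(x)$ within $1/q$ from rational vectors $x^i$ and an integer $q$, all written in unary.
\end{theorem}

When all $c_{ij}$ equal $1$, the problem is to minimize $\|X_1+\dots+X_4\|_2$. This is a convex problem over a Horn polytope \cite{Fu}. A generic small perturbation of these coefficients is admissible.

\begin{corollary}\label{joint}
Let $g,h$ be operator convex on $(0,+\infty)$. Suppose that $g$ is steep, $h$ is not affine, and $h'$ and $h-xh'$ are bounded. Unless $\PNP$, no polynomial-time algorithm, given $q$ and the spectra of faithful states $\rho,\sigma$ in unary, lists a finite set within Hausdorff distance $1/q$ of
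\[
\Big\{\big(\hS_g(\rho\|U^*\sigma U),\,\hS_h(\rho\|U^*\sigma U)\big):U\in\mathbb U_n\Big\}.
\]
\end{corollary}

\begin{proof}
Operator convex functions are real analytic. For a large integer $\kappa$, the function $g-\kappa h$ is steep and not convex. Minimizing $y_1-\kappa y_2$ over the listed points gives $\mu_{g-\kappa h}$ within $(1+\kappa)/q$. Now apply Theorem \ref{hard}.
\end{proof}

\begin{example}
The functions $g(x)=x\log x$ and $h(x)=(x-1)^2/(x+1)$ generate the Belavkin--Staszewski relative entropy and the maximal Le Cam divergence. They satisfy the hypotheses of Corollary \ref{joint}. We have
\[
(g-\kappa h)''(x)=\frac1x-\frac{8\kappa}{(x+1)^3},
\qquad
\min_{x>0}\frac{(x+1)^3}{8x}=\frac{27}{32}.
\]
So Theorem \ref{convex} applies for $\kappa\le27/32$, and Theorem \ref{hard} applies for every $\kappa>27/32$.
\end{example}

\begin{remark}\label{laurent}
Some hypothesis besides nonconvexity is needed. Concave functions are covered by Theorem \ref{convex}. The function $f(x)=x^2-x^{-1}$ is neither convex nor concave, but for $\rho=\diag(r)$ and $\sigma=U^*\diag(s)U$,
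\[
\hS_f(\rho\|\sigma)=\Tr\rho^2\sigma^{-1}-\Tr\sigma^2\rho^{-1}=\sum_{i,j}|U_{ji}|^2s_jf(r_i/s_j).
\]
By Birkhoff's theorem, its minimization is an assignment problem.
\end{remark}

\section{Proof of main results}\label{sec:proofs}

The lower bound in Theorem \ref{convex} uses the truncation argument from the proof of Lidskii's theorem by Li and Mathias \cite{LM}.

\begin{proof}[\textbf{Proof of Theorem \ref{convex}}]
Put $T=\sigma^{-1/2}\rho\sigma^{-1/2}$. Only finitely many values of $f$ occur in the statement. On a finite set, a convex function agrees with an affine function plus a nonnegative combination of functions $\max(x,t)$ with $t>0$. After rescaling $\sigma$, it suffices to treat $f(x)=\max(x,1)$.

The matrix $M=\sigma^{1/2}f(T)\sigma^{1/2}$ dominates both $\rho$ and $\sigma$. Hence $\Tr M\ge\sum_i\max(r_i^\downarrow,s_i^\downarrow)$.

Let $P$ be the spectral projection of $T$ for $(1,+\infty)$, and let $k$ be its rank. The matrix $T^{1/2}\sigma T^{1/2}$ has spectrum $r$, so Ky Fan's principle gives
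\[
\Tr M=\Tr PT^{1/2}\sigma T^{1/2}+\Tr P^\perp\sigma
\le\sum_{i\le k}r_i^\downarrow+\sum_{i>k}s_i^\uparrow
\le\sum_i\max(r_i^\downarrow,s_i^\uparrow).\qedhere
\]
\end{proof}

The hardness results rest on four claims. Claim \ref{latin} encodes Latin squares in $Q_c$. Claim \ref{qubit} obtains admissible coefficients from a qubit minimizer, and Claim \ref{copies} expresses the resulting $Q_c$ through $\mu_f$. Claim \ref{pad} is used to make the two traces equal.

\begin{claim}\label{latin}
Fix an admissible $c$. To each partial Latin square of order $m\ge2$ with $N\ge1$ empty cells one can associate explicit vectors $x^1,\dots,x^4\in[-1,1]^N$, each with sum zero, and a number $E_*$ such that
\[
Q_c(x)\le E_*\ \text{ if a completion exists},\qquad
Q_c(x)\ge E_*+m^{-C}\ \text{ otherwise}.
\]
Here $C$ depends only on $c$.
\end{claim}

\begin{proof}
\emph{Normal form.} We may permute the four matrices and multiply each by a nonzero constant. First make all coefficients positive, with $c_{12}c_{34}$ a largest of the three products. Then rescale so that $c_{12}=c_{13}=c_{23}=1$ and $c_{14}c_{24}=1$. By admissibility, after possibly interchanging $X_1$ and $X_2$, the objective is
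\[
E=\Tr\big[X_1X_2+(X_1+X_2)X_3+(\omega X_1+\omega^{-1}X_2)X_4+gX_3X_4\big]
\]
with constants $g\ge\omega>1$.

We shall construct spectra bounded by a power of $m$ for which the gap is at least $(g-1)/7$. This is enough. Subtracting their means changes $E$ by an explicit constant, and we can then divide them by a power of $m$. In this proof $\tO(t)$ denotes a quantity bounded by $m^{C'}t$, with $C'$ depending only on $c$. The parameter $L$ is a sufficiently large power of $m$, chosen last.

\emph{The spectra.} Index the coordinates by the empty cells. Let cell $k$ lie in row $a_k$ and column $b_k$, and put $A=\diag(a_k)$, $B=\diag(b_k)$. Let $\mathcal R_a$ and $\mathcal C_b$ be the sets of symbols missing from row $a$ and from column $b$. Each symbol is missing from equally many rows and columns, so we may define
\[
S_0=\sum_a\sum_{j\in\mathcal R_a}j^2=\sum_b\sum_{j\in\mathcal C_b}j^2 .
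\]
Give $X_3$ the eigenvalues $j-ma$ for all $a$ and $j\in\mathcal R_a$. Give $X_4$ the eigenvalues $-j-mb$ for all $b$ and $j\in\mathcal C_b$. These groups of eigenvalues decrease with $a$, respectively $b$, and are separated by gaps of at least $1$. With $M=2\omega m$, define diagonal matrices $D_1,D_2$ by
\[
D_1+D_2=LA+gmB,\qquad\omega D_1+\omega^{-1}D_2=LMB+gmA,
\]
and give $X_1,X_2$ their spectra.

For distinct cells $k,l$, let $\Delta$ denote the difference of the $k$th and $l$th diagonal entries. Then
\begin{align*}
(\omega-\omega^{-1})\Delta D_1&=L(M\Delta B-\omega^{-1}\Delta A)+O(m^2),\\
(\omega-\omega^{-1})\Delta D_2&=-L(M\Delta B-\omega\Delta A)+O(m^2).
\end{align*}
The two expressions multiplying $L$ and $-L$ have the same sign and modulus at least $\omega^{-1}$. Thus $D_1$ and $D_2$ are oppositely ordered, and their eigenvalue gaps are at least a constant times $L$. The numbers $w_{kl}=-\Delta D_1/\Delta D_2$ are positive, and
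\begin{equation}\label{weights}
w_{kl}=\begin{cases}1+\tO(L^{-1})&\text{if }a_k=a_l,\\ \omega^{-2}+\tO(L^{-1})&\text{if }b_k=b_l.\end{cases}
\end{equation}

\emph{An identity.} After a simultaneous conjugation, $X_1=D_1$. Write
\[
X_2=D_2+Z,\qquad Y_3=X_3+mA,\qquad Y_4=-X_4-mB .
\]
Let $\pi_3=\sum_a\sum_{j\in\mathcal R_a}a(j-ma)$ and $\pi_4=\sum_b\sum_{j\in\mathcal C_b}b(-j-mb)$. By Lemma \ref{stable}, the quantities
\[
e_2=\Tr D_1Z,\qquad e_3=\Tr AX_3-\pi_3,\qquad e_4=\Tr BX_4-\pi_4
\]
are nonnegative. Put $E_0=\Tr D_1D_2+L\pi_3+LM\pi_4-gm^2\Tr AB-gS_0$. Substitution gives
\begin{equation}\label{identity}
E-E_0=e_2+\Tr Z(X_3+\omega^{-1}X_4)+Le_3+LMe_4+g(S_0-\Tr Y_3Y_4).
\end{equation}
If a completion exists, take $Z=0$ and let $Y_3=Y_4$ be the diagonal matrix of the inserted symbols. The spectra are as required, and $E=E_0$.

\emph{Localization.} Suppose now that no completion exists. It suffices to consider matrices with $E-E_0\le g$. Lemma \ref{stable}, applied to $D_1$ and $X_2$, gives $\|Z\|=\tO(\sqrt{e_2})$. By \eqref{identity},
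\[
e_2+Le_3+LMe_4\le\tO(1+\sqrt{e_2}).
\]
Hence $\|Z\|=\tO(1)$ and $e_3,e_4=\tO(L^{-1})$.

Apply Lemma \ref{stable} to $(A,X_3)$ and to $(B,X_4)$. We obtain Hermitian matrices $Y_3',Y_4'$ within $\tO(L^{-1/2})$ of $Y_3,Y_4$. The matrix $Y_3'$ is block diagonal with respect to the rows of the square, and its block for row $a$ has spectrum $\mathcal R_a$. The matrix $Y_4'$ is block diagonal with respect to the columns, with spectra $\mathcal C_b$. Let $y,y'$ be the diagonals of $Y_3',Y_4'$, and put
\[
\alpha=\sum_{k\ne l}|(Y_3')_{kl}|^2=S_0-|y|^2,\qquad
\beta=\sum_{k\ne l}|(Y_4')_{kl}|^2=S_0-|y'|^2 .
\]
Two distinct cells never share both a row and a column. Therefore
\begin{equation}\label{last}
S_0-\Tr Y_3'Y_4'=S_0-\langle y,y'\rangle=\tfrac12\big(|y-y'|^2+\alpha+\beta\big).
\end{equation}

\emph{Elimination of $Z$.} Write $D_2=\diag(d_k)$. The matrix $D_2+Z$ has the same eigenvalues, and $\|Z\|$ is much smaller than their gaps. The second-order expansion of a simple eigenvalue \cite[Ch.~II]{Ka} gives
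\[
0=Z_{kk}+\sum_{l\ne k}\frac{|Z_{kl}|^2}{d_k-d_l}+\tO(L^{-2}).
\]
In particular $Z_{kk}=\tO(L^{-1})$. Multiplying by $(D_1)_{kk}=\tO(L)$ and summing, we get
\[
e_2=\sum_{k<l}w_{kl}|Z_{kl}|^2+\tO(L^{-1}).
\]
Consider the contribution of a pair $k<l$ to $e_2+\Tr Z(X_3+\omega^{-1}X_4)$, up to an error $\tO(L^{-1/2})$. By \eqref{weights}, two cells in the same row contribute
\[
|Z_{kl}|^2+2\operatorname{Re}\overline{Z_{kl}}(Y_3')_{kl}\ge-|(Y_3')_{kl}|^2,
\]
and two cells in the same column contribute
\[
\omega^{-2}|Z_{kl}|^2-2\omega^{-1}\operatorname{Re}\overline{Z_{kl}}(Y_4')_{kl}\ge-|(Y_4')_{kl}|^2 .
\]
Any other pair contributes $w_{kl}|Z_{kl}|^2\ge0$. The total is at least $-(\alpha+\beta)/2$. With \eqref{identity} and \eqref{last}, this yields
\[
E-E_0\ge\frac{g-1}2\big(|y-y'|^2+\alpha+\beta\big)-\tO(L^{-1/2}).
\]

\emph{Rounding.} Apply the Hoffman--Wielandt inequality to each block and its diagonal part. It gives an integer vector $\bar y$ that lists $\mathcal R_a$ in each row $a$, with $|y-\bar y|^2\le\alpha$. It also gives an integer vector $\bar y'$ that lists $\mathcal C_b$ in each column $b$, with $|y'-\bar y'|^2\le\beta$. If they were equal, they would form a completion. Hence
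\[
1\le|\bar y-\bar y'|^2\le3\big(\alpha+|y-y'|^2+\beta\big).
\]
Thus $E-E_0\ge(g-1)/6-\tO(L^{-1/2})\ge(g-1)/7$.
\end{proof}

For $z=(z_1,z_2,z_3,z_4)=(r_1,r_2,s_1,s_2)$ with positive entries, define
\[
\Gamma_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad
\varphi(z,\theta)=\hS_f\big(\diag(r_1,r_2)\,\|\,\Gamma_\theta\diag(s_1,s_2)\Gamma_\theta^*\big).
\]
Subscripts $i$ and $\theta$ on $\varphi$ denote derivatives with respect to $z_i$ and $\theta$.

\begin{claim}\label{qubit}
Let $f\ge0$ be real analytic with finitely many zeros, and at least two. Let $\tau_1<\tau_2$ be the two smallest, and let $R_0\in(\tau_1,\tau_2)$. There is a point $z$ with $r_1+r_2=R_0$ and $s_1+s_2=1$ such that:
\begin{enumerate}
\item[(i)] $\varphi(z,\cdot)$ has a unique minimizer $\theta_0$ on $[0,\pi/2]$, this point is interior, and $\varphi_{\theta\theta}(z,\theta_0)>0$;
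\item[(ii)] the numbers $v_{ij}=\varphi_{ij}-\varphi_{i\theta}\varphi_{j\theta}/\varphi_{\theta\theta}$, evaluated at $(z,\theta_0)$, form an admissible family $v=(v_{ij})_{i<j}$.
\end{enumerate}
\end{claim}

\begin{proof}
Put $R=r_1+r_2$, $S=s_1+s_2$ and $\delta=\log\big(r_1r_2/(s_1s_2)\big)$. For the pair $(\rho,\sigma)$ defining $\varphi$, the eigenvalues $t_1\le t_2$ of $\sigma^{-1/2}\rho\sigma^{-1/2}$ satisfy $t_1t_2=e^\delta$ and
\begin{equation}\label{sum}
t_1+t_2=\Big(\frac{r_1}{s_1}+\frac{r_2}{s_2}\Big)\cos^2\theta+\Big(\frac{r_1}{s_2}+\frac{r_2}{s_1}\Big)\sin^2\theta .
\end{equation}
Let $q_1,q_2>0$ be the diagonal entries of $\sigma$ in the corresponding eigenbasis. Then
\[
q_1+q_2=S,\qquad q_1t_1+q_2t_2=R,\qquad\varphi=q_1f(t_1)+q_2f(t_2).
\]
When $t_1<t_2$, it follows that $\varphi=\alpha S+\beta R$, where $\alpha,\beta$ are defined by
\begin{equation}\label{chord}
f(t_i)=\alpha+\beta t_i\qquad(i=1,2).
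\end{equation}

\emph{Choice of $z$.} Start with $S=1$, $R=R_0$, $e^\delta=\tau_1\tau_2$, $r_1>r_2$ and $s_1>s_2$. As $s_2\to0$, we have $r_2\to0$. The first coefficient in \eqref{sum} tends to $R_0+\tau_1\tau_2/R_0<\tau_1+\tau_2$, and the second tends to infinity. Fix $s_2$ so small that $\tau_1+\tau_2$ lies strictly between these coefficients and
\begin{equation}\label{choice}
r_1s_1+r_2s_2>\max\big\{r_1s_2+r_2s_1,\ \tau_1^{-1}r_1r_2+\tau_2s_1s_2\big\}.
\end{equation}
The only pair of zeros of $f$ with product $\tau_1\tau_2$ is $(\tau_1,\tau_2)$. So $\varphi$ vanishes at exactly one angle $\theta_*\in[0,\pi/2]$, which is interior. Near it, $dt_i/d\theta\ne0$.

Now increase $\delta$ by a small $\eta>0$, keeping $R,s_1,s_2$ fixed. As $\eta\to0$, all minimizing angles tend to $\theta_*$. We examine an arbitrary critical point $\theta$ near $\theta_*$. Asymptotic notation refers to $(\theta,\eta)\to(\theta_*,0)$. In this limit $t_i\to\tau_i$, and the $q_i$ have positive limits.

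\emph{The critical point equation.} Put $p_i=f'(t_i)-\beta$. By \eqref{chord}, $d\alpha+t_i\,d\beta=p_i\,dt_i$. Hence, for fixed $z$, we have $d\varphi=\sum_iq_it_ip_i\,d\log t_i$. Since $t_1t_2$ is fixed, criticality means
\[
q_1t_1p_1=q_2t_2p_2=:\gamma .
\]
Each $\tau_i$ is a zero of finite even order. So $f'(t_i)$ has the sign of $t_i-\tau_i$, and
\[
f(t_i)\le o(1)|f'(t_i)|,\qquad|f'(t_i)|\le o(1)f''(t_i).
\]
Since $\eta>0$, some $t_i$ exceeds $\tau_i$, and $F=\max_i|f'(t_i)|$ is positive. From \eqref{chord} we get $\beta=o(F)$, so $\gamma/(q_it_i)=f'(t_i)+o(F)$ for both $i$. It follows that $|\gamma|$ is comparable to $F$, and that both $f'(t_i)$ have the sign and the order of magnitude of $\gamma$. Therefore
\begin{equation}\label{orders}
\gamma>0,\qquad p_i\asymp\gamma,\qquad f''(t_i)/\gamma\to+\infty .
\end{equation}

\emph{Proof of \textup{(i)}.} As $p_i\ne0$, equation \eqref{chord} defines $t_1,t_2$ locally as functions of $y=(\alpha,\beta)$. Put $\Lambda(y)=\log t_1+\log t_2$ and $\nu=(S,R)$. Using $\partial_\alpha t_i=1/p_i$ and $\partial_\beta t_i=t_i/p_i$, we find $\gamma\nabla\Lambda=\nu$ and
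\[
H:=-\gamma\nabla^2\Lambda=\gamma\sum_{i=1}^2\left[\frac{f''(t_i)}{t_ip_i^3}\begin{pmatrix}1&t_i\\t_i&t_i^2\end{pmatrix}+\frac1{p_i^2}\begin{pmatrix}t_i^{-2}&0\\0&-1\end{pmatrix}\right].
\]
The vectors $(1,\tau_1)$ and $(1,\tau_2)$ are independent. By \eqref{orders}, the least eigenvalue of $\gamma H$ therefore tends to $+\infty$. So $K=H^{-1}$ is positive definite and $K=o(\gamma)$. Comparing the entries of $H$ also gives
\begin{equation}\label{K}
K_{12}<0,\qquad K_{11}\le(\tau_2+o(1))|K_{12}|,\qquad K_{22}\le(\tau_1^{-1}+o(1))|K_{12}|.
\end{equation}
Differentiating $\Lambda(y(\theta))=\delta$ twice, we obtain
\[
\varphi_{\theta\theta}=\langle\nu,y''\rangle=\langle y',Hy'\rangle>0 .
\]
This holds at every critical point in a fixed small interval around $\theta_*$, for all small $\eta>0$. Hence the interval contains only one critical point, and (i) follows.

\emph{Proof of \textup{(ii)}.} Let $V$ be the critical value, as a smooth function of $z$ near the chosen point. Its Hessian is $(v_{ij})$. It depends only on $(\nu,\delta)$, through
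\[
V=\langle\nu,y\rangle,\qquad\gamma\nabla\Lambda(y)=\nu,\qquad\Lambda(y)=\delta .
\]
Let a dot denote the derivative in a direction $(\dot\nu,\dot\delta)$, and put $\kappa=\langle\nu,K\nu\rangle>0$. These equations give
\[
\dot V=\langle y,\dot\nu\rangle+\gamma\dot\delta,\qquad
\dot y=K\Big(\frac{\dot\gamma}\gamma\nu-\dot\nu\Big),\qquad
\kappa\frac{\dot\gamma}\gamma=\gamma\dot\delta+\langle\nu,K\dot\nu\rangle .
\]
So the Hessian form of $V$ in the variables $(\nu,\delta)$ is
\[
\langle\dot y,\dot\nu\rangle+\dot\gamma\dot\delta
=\kappa^{-1}\big(\gamma\dot\delta+\langle\nu,K\dot\nu\rangle\big)^2-\langle\dot\nu,K\dot\nu\rangle .
\]
The mixed second derivatives of $\nu$ and $\delta$ with respect to $z$ vanish. Hence, for $i\ne j$,
\[
\kappa v_{ij}=u_iu_j-\kappa\langle\partial_i\nu,K\partial_j\nu\rangle,\qquad
u_i:=\gamma\,\partial_i\delta+\langle\nu,K\partial_i\nu\rangle=(1+o(1))\gamma\,\partial_i\delta .
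\]
Here $\nabla\delta=(1/r_1,1/r_2,-1/s_1,-1/s_2)$, while $\partial_i\nu=(0,1)$ for $i=1,2$ and $\partial_i\nu=(1,0)$ for $i=3,4$.

Put $c_{ij}=\kappa v_{ij}/(u_iu_j)$ and $h=\kappa|K_{12}|/\gamma^2$. Since $K=o(\gamma)$, we have $c_{ij}\to1$ and $0<h=o(1)$. By \eqref{K},
\begin{align*}
c_{13}c_{24}&=1-h\big(r_1s_1+r_2s_2+o(1)\big),\\
c_{14}c_{23}&=1-h\big(r_1s_2+r_2s_1+o(1)\big),\\
c_{12}c_{34}&\ge1-h\big(\tau_1^{-1}r_1r_2+\tau_2s_1s_2+o(1)\big).
\end{align*}
By \eqref{choice}, the first product is strictly the smallest when $\eta$ is small enough. Fix such an $\eta$.
\end{proof}

\begin{claim}\label{copies}
Let $f,z,\theta_0,v$ be as in Claim \ref{qubit}. Let $x^1,\dots,x^4\in[-1,1]^N$ each have sum zero, and define vectors of length $2N$ by
\[
r=(z_1+\epsilon x^1,\,z_2+\epsilon x^2),\qquad s=(z_3+\epsilon x^3,\,z_4+\epsilon x^4).
\]
For $0<\epsilon\le\epsilon_0N^{-3}$,
\[
\mu_f(r,s)=N\varphi(z,\theta_0)+\frac{\epsilon^2}2\sum_iv_{ii}|x^i|^2+\epsilon^2Q_v(x)+O(N\epsilon^3).
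\]
The constant $\epsilon_0>0$ and the implied constant depend only on $f$ and $z$.
\end{claim}

\begin{proof}
For $\Theta\in\mathbb H_N$, let $\Gamma_\Theta$ be the block rotation with entries $\cos\Theta$ and $\pm\sin\Theta$. By the CS decomposition, every unitary of size $2N$ has the form $(U_1\oplus U_2)\Gamma_\Theta(U_3\oplus U_4)$ with $U_i\in\mathbb U_N$ and $0\le\Theta\le\pi/2$. Thus $\mu_f(r,s)$ is the minimum of
\[
\Phi=\hS_f\big(Z_1\oplus Z_2\,\|\,\Gamma_\Theta(Z_3\oplus Z_4)\Gamma_\Theta^*\big),\qquad Z_i=z_iI+\epsilon X_i,
\]
over such $\Theta$ and over all $X_i\in\mathbb H_N$ with spectra $x^i$.

Put $\Xi=\Theta-\theta_0I$. At $\epsilon=0$, Claim \ref{qubit}(i) gives a constant $c_0>0$ with
\[
\Phi=\Tr\varphi(z,\Theta)\ge N\varphi(z,\theta_0)+c_0\|\Xi\|_2^2 .
\]
By \eqref{lip}, every minimizer for $\epsilon>0$ therefore satisfies $\|\Xi\|_2^2=O(N\epsilon)$.

Expand the sine, the cosine and the resolvent in \eqref{cauchy} around $Z_i=z_iI$, $\Theta=\theta_0I$. This writes $\Phi$ as a series of traces of words in $\epsilon X_1,\dots,\epsilon X_4,\Xi$, with coefficients independent of $N$. The remainder after degree two is $O(N(\epsilon+\|\Xi\|)^3)$. Since $\Tr XY=\Tr YX$, the terms of degree at most two are determined by the case $N=1$. The linear terms vanish, because $\Tr X_i=0$ and $\varphi_\theta=0$. Completing the square with $\Xi'=\Xi+\epsilon\sum_i\varphi_{i\theta}X_i/\varphi_{\theta\theta}$, we get
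\[
\Phi=N\varphi(z,\theta_0)+\frac{\epsilon^2}2\sum_{i,j}v_{ij}\Tr X_iX_j+\frac{\varphi_{\theta\theta}}2\|\Xi'\|_2^2+O\big(N\epsilon^3+N\|\Xi'\|^3\big).
\]
At a minimizer, $N\|\Xi'\|=O(N^{3/2}\epsilon^{1/2})$. For small $\epsilon_0$ the square absorbs the error $O(N\|\Xi'\|^3)$, which proves the lower bound. For the upper bound take $\Xi'=0$. This is allowed because $\theta_0$ is interior.
\end{proof}

\begin{claim}\label{pad}
Let $f$ be steep and real analytic. There are positive integers $k,j$, vectors $a,b\in(0,+\infty)^k$ with equal sums, and an affine function $\ell$ with the following property. Let $r,s$ have length $n\ge2$ and entries in a fixed compact interval $I\subset(0,+\infty)$. Let $r'=La+O(n)$ and $s'=Lb+O(n)$, where $L\ge n^C$. Then the concatenated vectors satisfy
\[
\big|\mu_f\big((r',r),(s',s)\big)-S_\ell(r'\|s')-\mu_f(r,s)\big|\le n^CL^{-1/(2j)} .
\]
Here $C$ depends only on $f$, $I$ and the constants in $O(n)$.
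\end{claim}

\begin{proof}
Take $\ell$ from Lemma \ref{support} with $x_0=1$, and subtract it from $f$. Then $f\ge0$, and its smallest and largest zeros satisfy $\tau_-\le1\le\tau_+$. Let $j\ge2$ be the larger of their orders.

If $1\in\{\tau_-,\tau_+\}$, take $k=1$ and $a=b=1$. Otherwise take
\[
b=(b_1,1,\dots,1),\qquad a=(\tau_+b_1,\tau_-,\dots,\tau_-),\qquad b_1=(k-1)\frac{1-\tau_-}{\tau_+-1},
\]
with $k$ so large that $b_1\ge1$. In both cases $a$ and $b$ are nonincreasing, have equal sums, and satisfy $a_i/b_i\in\{\tau_-,\tau_+\}$. Since $S_f(r'\|s')=O(n^2/L)$, a direct sum gives the required upper bound.

For the lower bound, let $(\rho,\sigma)$ be a minimizing pair with $\sigma=LB\oplus\sigma_1$, where $B=\diag(s')/L$ and $\sigma_1=\diag(s)$. Write
\[
T=\sigma^{-1/2}\rho\sigma^{-1/2}=\begin{pmatrix}T_0&W\\W^*&T_1\end{pmatrix}.
\]
In this proof $\tO$ hides powers of $n$, and $\zeta=L^{-1/(2j)}$. We first show that $\|W\|=\tO(\zeta)$.

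The upper bound gives $\Tr\sigma f(T)=O(n)$. Since $f$ grows at least linearly, $\|T\|=O(n)$. Moreover, the positive functional $\psi(X)=\Tr(B\oplus0)X$ satisfies $\psi(f(T))=O(n/L)$.

Let $p(x)=(x-\tau_-)(x-\tau_+)$. On the spectrum of $T$ we have $p\le O(n^2)f^{1/j}$. Indeed, $p\le0$ on $[\tau_-,\tau_+]$, and $p=O(f^{1/j})$ near $\tau_\pm$. Elsewhere $f$ is bounded away from zero and $p=O(n^2)$. By Jensen's inequality,
\begin{equation}\label{Wbound}
\Tr Bp(T_0)+\Tr BWW^*=\psi(p(T))\le\tO(\zeta^2).
\end{equation}
On the other hand, $\rho/L=(B^{1/2}T_0B^{1/2}\oplus0)+O(nL^{-1/2})$ in norm. By Weyl's inequality, $B^{1/2}T_0B^{1/2}$ has spectrum $a+O(nL^{-1/2})$. Theorem \ref{convex}, applied to the convex function $p$, gives
\[
\Tr Bp(T_0)\ge S_p(a\|b)-O(nL^{-1/2})=-O(nL^{-1/2}).
\]
Together with \eqref{Wbound}, this proves $\|W\|=\tO(\zeta)$.

The matrix $\rho_1=\sigma_1^{1/2}T_1\sigma_1^{1/2}$ is a compression of $\rho$. Hence $T_1$, like $T_0$, is bounded below by a positive constant. It follows that
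\[
T^{-1}=(T_0^{-1}\oplus T_1^{-1})+\tO(\zeta),\qquad\rho^{-1}=(0\oplus\rho_1^{-1})+\tO(\zeta).
\]
Comparing the $n$ largest eigenvalues in the second formula, we see that $\rho_1$ is within $\tO(\zeta)$ of a matrix with spectrum $r$. The spectra of $T_0$, $T_1$ and $T$ thus lie in a fixed compact subinterval of $(0,+\infty)$, and $f(T)=(f(T_0)\oplus f(T_1))+\tO(\zeta)$. Using $f\ge0$ and \eqref{lip}, we conclude that
\[
\hS_f(\rho\|\sigma)\ge\Tr(0\oplus\sigma_1)f(T)\ge\hS_f(\rho_1\|\sigma_1)-\tO(\zeta)\ge\mu_f(r,s)-\tO(\zeta).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{hard} and Theorem \ref{four}}]
We first turn a partial Latin square of order $m\ge2$, with $N\ge1$ empty cells, into a rational instance with an inverse polynomial gap. For Theorem \ref{four}, take the vectors of Claim \ref{latin} and approximate their entries by multiples of a sufficiently small negative power of $m$. This preserves half of the gap.

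For Theorem \ref{hard}, subtract an affine function so that Claim \ref{qubit} applies. In case (a) this is possible by Lemma \ref{support}. In case (b) it is the hypothesis, and we take $R_0=1$. Apply Claim \ref{latin} to the admissible family $v$, and then Claim \ref{copies} with $\epsilon=m^{-C_1}$ for a large integer $C_1$. We obtain vectors $r,s$ of length $n=2N\le2m^2$, with entries in a fixed compact interval. The value $\mu_f(r,s)$ lies below an explicit threshold if the square can be completed, and above it otherwise. In both cases the margin is at least $m^{-C_2}$. By \eqref{lip}, half of the margin remains after approximating the entries by multiples of $m^{-C_3}$, for a large integer $C_3$.

In case (b), both vectors have sum $N$, and we round so as to preserve this. In case (a), apply Claim \ref{pad} with $L$ a large power of $m$. Choose $r'$ and $s'$ near $La$ and $Lb$, with entries that are multiples of $m^{-C_3}$. Then change $r_1'$ by $O(n)$ so that $(r',r)$ and $(s',s)$ have equal sums. The threshold shifts by an explicit amount, and the margin remains inverse polynomial.

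In both cases, divide by the common sum. This gives an instance of $\textsc{Min}(f)$ whose integers are bounded by a power of $m$, and whose solution decides whether the square can be completed. In case (b) all its entries are comparable to $1/n$.

It remains to compute these instances. Before rounding and normalization, the entries and thresholds are polynomials of bounded degree in finitely many real constants that depend only on $c$, or only on $f$. These constants come from the normal form in Claim \ref{latin}, the point $z$, the value and derivatives of $\varphi$, the vectors $a,b$ and the supporting lines. The coefficients of the polynomials are rational, polynomially bounded and computable in polynomial time. Since the accuracy needed is $m^{-O(1)}$, it suffices to know $O(\log m)$ bits of each constant.

These bits do not depend on the square, and they also serve for all smaller orders. By Colbourn's theorem, a polynomial-time algorithm for either problem would therefore put every language in NP into $\mathrm P/\log$. The theorem of Karp and Lipton then gives $\PNP$.

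Finally, let $f$ be a rational function with rational coefficients. The supporting lines can be chosen with algebraic coefficients, since the conditions on them are semialgebraic over $\mathbb Q$. The point $z$ can be chosen rational, and then $\cos\theta_0$ and all the constants listed above are algebraic. Their bits are computable in polynomial time, so no advice is needed.
\end{proof}

\section{Conclusion}\label{sec:concl}

The sorting formulas of \cite{NNL} extend from operator convex generators to all convex ones. Among steep real analytic generators this is the limit: for any other $f$ in that class, no polynomial-time procedure can replace the formula for the minimum, unless $\PNP$.

The obstruction depends on the quantum extension that is chosen. On a unitary orbit, the Petz $f$-divergence equals $\sum_{i,j}|U_{ji}|^2s_jf(r_i/s_j)$. For every $f$ its extrema are attained at permutations, and they are found by solving an assignment problem. Thus the Petz and maximal constructions have the same orbit extrema for convex $f$. For the generators in Theorem \ref{hard} that can be evaluated efficiently, one minimization problem is easy and the other is hard.

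Our lower bound concerns inverse polynomial accuracy, and says nothing about a fixed additive error. We have also not classified the generators that are not steep. Theorem \ref{hard}(b) and Remark \ref{laurent} show that both behaviours occur among them. Cubic polynomials with an inflection point in $(0,+\infty)$ are a simple case that our method does not cover.

\end{document}
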